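# On the Cost of Accuracy in Capacitated Parallel Machine Scheduling and the Greedy Method for Budgeted MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Keywords**: approximation schemes, lower bounds, parallel machine scheduling, Max-Cut.

## 1 Introduction

An instance of the capacitated parallel machine scheduling problem consists of $n$ jobs and $m$ identical machines. Job $j$ has a length $p_j>0$ and a weight $w_j>0$, and it must run on a single machine without preemption. The first $k$ machines are *capacitated*: machine $i\le k$ shuts down at time $T_i>0$. The others are *free*. We look for a schedule of least cost $\sum_j w_jC_j$, where $C_j$ is the time at which job $j$ ends, and we denote this cost by $OPT$. Throughout, $m\ge2$ and $1\le k\le m-1$ are fixed, and constants may depend on $m$.

For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a schedule of cost at most $(1+\varepsilon)OPT$ in which machine 1 finishes by $T_1$ and each machine $2\le i\le k$ finishes by $(1+\varepsilon)T_i$. For $k=1$ this is an ordinary feasible $(1+\varepsilon)$-approximation.

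The two-machine case has received the most attention. It is NP-hard even for unit weights, where Lee and Liman [14] obtained the ratio $3/2$. For general weights, Zhang and Ye [17] obtained $13/8$ through the Budgeted MAX-CUT (BMAX-CUT) problem. Fully polynomial time approximation schemes were later given by Kacem, Lanuel and Sahnoune [11] for unit weights and by Kacem, Sahnoune and Schmidt [12] for general weights; see also [18]. Such schemes descend from that of Sahni [15] for $m$ free machines, whose running time has exponent $m-1$ in $1/\varepsilon$. The closest lower bound is due to Bringmann, Dürr and Węgrzycki [4] and concerns exact algorithms without capacities. Under the Strong Exponential Time Hypothesis (SETH), it excludes time $2^{o(n)}(\sum_jp_j)^{m-1-\delta}$.

Thus $13/8$ can be lowered to any $1+\varepsilon$, and the remaining question is how much work this takes. We show that the right exponent of $1/\varepsilon$ is

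$$\gamma=\frac{m+k-1}{2}.$$

The lower bound is unconditional for a class of dynamic programs defined below. It holds for all algorithms unless the dependence of Subset Sum algorithms on the target can be polynomially improved. In this sense the exponent is $m/2$ with one capacitated machine, and each further capacity adds $1/2$.

Number the jobs so that $\rho_j=w_j/p_j$ is nonincreasing, and put $\rho_{n+1}=0$ and $P_j=p_1+\cdots+p_j$. By Smith's rule, each machine should process its jobs in this order without idling, so we identify schedules with assignments. Let $L^j\in R^m$ be the vector of machine loads after the first $j$ jobs. Since $\|L^j\|^2-\|L^{j-1}\|^2=2p_jC_j-p_j^2$, summation by parts gives the classical identity (cf. [7])

$$2\sum_jw_jC_j=\sum_jw_jp_j+\sum_j(\rho_j-\rho_{j+1})\|L^j\|^2. \tag{1}$$

Let $Z$ be $\sum_jw_jP_j$ rounded up to a power of two. As $P_j^2/m\le\|L^j\|^2\le P_j^2$, every assignment has cost between $Z/(2m)$ and $Z$.

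A *list scheme* is told $n$, $\varepsilon$, $Z$ and the capacities, and then reads the jobs in the above order. After job $j$ it holds a list of assignments of the first $j$ jobs, determined by what it has seen so far. Its output must be an $\varepsilon$-solution that extends a member of each list. Its *width* is the length of its longest list, and its computing time is unrestricted. This is a fixed-order model in the spirit of [2].

**Theorem 1** *Fix $m\ge2$ and $1\le k\le m-1$.*

*(a) For all small $\varepsilon$, every list scheme has width $\Omega(\varepsilon^{-\gamma}/\log^{8\gamma}(1/\varepsilon))$ on some instance with $O(\log(1/\varepsilon))$ jobs.*

*(b) Suppose that, for some $0<\delta<\gamma$, an algorithm finds $\varepsilon$-solutions in time $\varepsilon^{-(\gamma-\delta)}$ times a polynomial in the input length. Then Subset Sum with $s$ numbers and target $t$ can be solved in time $s^{O(1)}t^{1-\delta/(2\gamma)}$.*

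*(c) There is a deterministic list scheme of width $\tilde O((n/\varepsilon)^\gamma)$ that uses $\tilde O(n(n/\varepsilon)^\gamma)$ arithmetic and rounding operations. Here $\tilde O$ hides powers of $\log(2n/\varepsilon)$.*

We know of no Subset Sum algorithm as fast as the one in (b), and SETH excludes one [1]. Recent preprints claim to refute SETH (see the discussion in [10]), so we state (b) as a reduction. No part of Theorem 1 depends on SETH.

Part (c) is new when at least two machines are free. For $k=m-1$, the exponent $m-1$ is that of ordinary state trimming; for $m=2$, compare also the half-product schemes of Kellerer and Strusevich [13].

Zhang and Ye also proposed a simple greedy method for BMAX-CUT and stated the guarantee $0.225$ for it. We show that its exact ratio is $0.22399\ldots$, so that guarantee is slightly too high. Sections 2 and 3 prove Theorem 1, and Section 4 treats the greedy method.

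## 2 Lower Bounds for Capacitated Scheduling

Put $d=m-1-k$, so that $\gamma=k+d/2$. A small imbalance between free machines changes (1) only to second order, while unused time on a capacitated machine can change it to first order. We exploit this to store twice as many bits in a capacitated load as in a free one. Two ideas come from [4]: passing through a vector form of Subset Sum, and using low-order terms of the weights to force groups of jobs to be shared evenly.

A *line* of a matrix is a row or a column.

**Lemma 1** *There are an $m\times m$ matrix $A$ of positive integers and an integer $\mu$ such that a set of cells has sum $\mu$ if and only if it is a line.*

**Proof.** Let $\mathcal M$ be the space of real matrices $A$ whose line sums have a common value $\mu(A)$. For a set $X$ of cells, consider the linear form $\sum_{(i,i')\in X}A_{ii'}-\mu(A)$, and suppose that it vanishes on $\mathcal M$. The all-ones matrix gives $|X|=m$. Any two cells of $X$ share a line, since otherwise some permutation matrix has a 1 in both. Cells that pairwise share a line all lie in one line, so $X$ is a line.

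Hence the sets that are not lines define finitely many proper subspaces of $\mathcal M$. Take a positive rational matrix in $\mathcal M$ outside all of them, and clear denominators. ■

Given an integer $N\ge2$, call a nonnegative integer vector with $m-1$ coordinates *aligned* if its last $d$ coordinates are multiples of $N$.

**Lemma 2** *There is a constant $c_0>0$ with the following property. Let $v^1,\ldots,v^s$ be aligned vectors with entries at most $N^2$, and let $b$ be an aligned vector with entries at most $sN^2$. In polynomial time one can build an instance with $m^2s+m$ jobs such that:*

*(i) the capacities and the first $m^2s$ jobs do not depend on $b$, and $Z$ takes at most three values as $b$ varies;*

*(ii) each assignment of the first $m^2s$ jobs defines a set $I\subseteq\{1,\ldots,s\}$, by a polynomial time rule that does not depend on $b$;*

*(iii) if some subset of the vectors sums to $b$ and $\varepsilon\le c_0s^{-8}N^{-2}$, then the set $I$ of every $\varepsilon$-solution satisfies $\sum_{l\in I}v^l=b$.*

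**Proof.** Let

$$D=2msN^2,\quad Y=m^2sD,\quad B=3sY,\quad G=sY^2,\quad \Lambda=2G/N^2.$$

For each $l=1,\ldots,s$ we create a *group* of $m^2$ jobs, one for each cell of $A$. The length of job $(i,i')$ is the sum of up to three terms:

- a *main part* $BA_{ii'}$;
- a *tag* $Di$, if $i=i'$;
- a *payload* $v^l_{i'}$, if $i=m$ and $i'<m$.

The payloads of all groups have a total $V\le(m-1)sN^2$, and all tags and payloads together amount to at most $Y$. Let $Q=O(s^4N^2)$ be the total length of the groups. Define

$$b_m=V-\sum_{i<m}b_i,\qquad t_i=sB\mu+sDi+b_i\quad(1\le i\le m).$$

The $t_i$ are positive and sum to $Q$.

All $k$ capacities equal $T=4Q$. We add $m$ *tail* jobs. Tail $i$ has length $T-t_i$ if $i\le k$, and $2T-t_i$ if $i>k$. The weights are chosen so that the ratio $\rho$ is $\Lambda+s+1-l$ in group $l$ and $\Lambda$ for the tails.

The total length $P_n=(2m-k)T$ does not depend on $b$, and

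$$\tfrac12\Lambda P_n^2\le\sum_jw_jP_j\le2\Lambda P_n^2\le8m^2\Lambda T^2. \tag{2}$$

This proves (i). For (ii), let $I$ be the set of groups in which every machine receives exactly one column.

To prove (iii), write the final loads of a feasible assignment as $(T,\ldots,T,2T,\ldots,2T)+\Delta$, where the first $k$ entries are $T$. Then $\sum_i\Delta_i=0$, and $\Delta_i\le0$ for $i\le k$. Let $R_l$ be the sum of the squared deviations of the loads from their mean at the end of group $l$. By (1), twice the cost equals a constant of the instance plus

$$\Phi=\sum_{l=1}^sR_l+\Lambda\Big(2T\sum_{i\le k}|\Delta_i|+\|\Delta\|^2\Big). \tag{3}$$

Suppose that $\sum_{l\in I_0}v^l=b$. Give machine $i$ column $i$ of each group in $I_0$, row $i$ of every other group, and tail $i$. Then $\Delta=0$. The main parts are shared evenly, so $R_l\le Y^2$ for all $l$. Hence the optimum has $\Phi\le G$.

Since $T=O(s^4N^2)$, we can choose $c_0$ so that $\varepsilon<N^2/(32m^2T^2)$. Consider any $\varepsilon$-solution. It is feasible, because loads are integers and $\varepsilon T<1$. By (2), it has

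$$\Phi\le G+16\varepsilon m^2\Lambda T^2<2G=\Lambda N^2.$$

We draw three conclusions.

First, the main parts of every group are shared evenly. Otherwise, at the end of the first group $l$ where this fails, two loads differ by at least $B-Y\ge2sY$, and then $R_l\ge2s^2Y^2\ge2G$. By Lemma 1, each machine receives exactly one line of each group. Every row meets every column, so each group is divided either into its rows or into its columns.

Second, (3) and $T\ge N^2$ give

$$\Delta_i=0\quad(i\le k),\qquad |\Delta_i|<N\quad(i>k). \tag{4}$$

In particular every load is less than $9Q$. The last $m-k$ tails have length at least $7Q$, and the first $k$ have length at least $3Q$. Therefore each free machine holds one long tail and no other tail, and each capacitated machine holds one short tail. Renumber the capacitated machines among themselves, and likewise the free ones, so that machine $i$ holds tail $i$. This does not change $I$.

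Third, machine $i$ receives one diagonal cell from each group. Let $D\tau_i$ be its total tag and $\pi_i$ its total payload. Its load from the groups is $t_i+\Delta_i$, so

$$D(\tau_i-si)=b_i+\Delta_i-\pi_i.$$

The right side has absolute value at most $2(m-1)sN^2+N<D$. Thus $\tau_i=si$ and $\pi_i=b_i+\Delta_i$. Now $\tau_1=s$ forces machine 1 to receive cell $(1,1)$ of every group, and by induction machine $i$ receives cell $(i,i)$ of every group. Consequently $\pi_i=\sum_{l\in I}v^l_i$ for $i<m$.

For $i\le k$, (4) gives $\pi_i=b_i$. For $k<i<m$, the difference $\pi_i-b_i$ is a multiple of $N$ of absolute value less than $N$, so it is zero too. ■

**Proof of Theorem 1(a).** Let $N=2^z$, and let $e_i$ be the $i$th unit vector. Take the vectors $2^re_i$ for $i\le k$ and $0\le r<2z$, together with $2^rNe_i$ for $k<i<m$ and $0\le r<z$. There are $s=2\gamma z$ of them, and their $N^{2\gamma}$ subset sums are distinct. Choose the largest $z$ with $\varepsilon\le c_0s^{-8}N^{-2}$. Then $s=O(\log(1/\varepsilon))$ and $N^2=\Omega(\varepsilon^{-1}/\log^8(1/\varepsilon))$.

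Apply Lemma 2 with each subset sum as $b$. At least a third of these instances have the same $Z$, and on all of those the scheme holds the same list after $m^2s$ jobs. By (ii) and (iii), no member of the list extends to an $\varepsilon$-solution for two different $b$. So the list has at least $N^{2\gamma}/3$ members. ■

**Proof of Theorem 1(b).** We may assume that the $s$ numbers are at most $t$. Let $N=\lfloor t^{1/(2\gamma)}\rfloor+1$. Since $N^{2k+d}>t$, we can write $t$ and each number in a mixed radix with $k$ digits to base $N^2$ and $d$ digits to base $N$. Multiplying the latter digits by $N$ turns each number into an aligned vector.

If a subset sums to $t$, then its vector sum is determined by $t$ and the $m-2$ carries of the addition, each of which lies in $\{0,\ldots,s-1\}$. This leaves at most $s^{m-2}$ candidates $b$, and we discard those with an entry outside $[0,sN^2]$. For each remaining candidate, run the assumed algorithm on the instance of Lemma 2 with $\varepsilon=c_0s^{-8}N^{-2}$, and test whether $I$ solves the Subset Sum instance. By (iii), some test succeeds if a solution exists. The total time is

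$$(s\log 2t)^{O(1)}N^{2(\gamma-\delta)}=(s\log 2t)^{O(1)}t^{1-\delta/\gamma},$$

which is within the stated bound. ■

For $m=2$, part (b) also holds for unit weights, the case of Lee and Liman. Given $a_1,\ldots,a_s\in\{1,\ldots,t\}$, create a pair of jobs of lengths $2lt$ and $2lt+a_l$ for each $l$. Let $T_1=t+\sum_l2lt$, and add a job of length $T_1+1$, which must use the free machine and runs last there. The cost is a constant plus $C_0-L_1$, where $C_0$ is the cost of the paired jobs and $L_1$ is the load of machine 1.

A paired job that is $r$th from last among the paired jobs on its machine contributes $r$ times its length to $C_0$. The lengths are distinct, so $C_0$ attains its unconstrained minimum exactly when every pair is separated. This happens together with $L_1=T_1$ if and only if some subset sums to $t$. Costs are integers of size $O(s^3t)$, so some $\varepsilon$ of order $1/(s^3t)$ decides the instance.

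## 3 Approximation Algorithm with the Matching Exponent

Rounding the free loads to precision $\sqrt\varepsilon$ would cause errors of order $\sqrt\varepsilon$. To make the errors second order, each partial schedule carries a guess of how the remaining weight will be distributed, and we compare only states with the same value of *load minus guess*. This adapts the argument of Dudley [6] and Bronshtein and Ivanov [5] for approximating convex bodies. The exact capacity is handled as in the knapsack scheme of Ibarra and Kim [9], by rounding the value and keeping the least load.

Divide the weights by $Z$, so that $Z=1$ and $OPT\ge1/(2m)$. Let $q\ge1$ be the least integer with $2m^2n(2q+1)4^{-q}\le\varepsilon$, and put

$$h=2^{-q},\quad \eta=h^2,\quad F=\{k+1,\ldots,m-1\},\quad \Sigma=\{0\}\cup\{\pm2^i:-q\le i\le2\}.$$

Then $|F|=d$ and $1/\eta=\tilde O(n/\varepsilon)$.

A *state* is an assignment of the jobs processed so far, with loads $L_i$ and cost $c$, together with a *guess* $g\in R^F$. All states share a *scale* $a$. We write

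$$x=L/a,\qquad u=x_F-g,\qquad \varphi=c-x_1+\tfrac12\|g\|^2.$$

**Procedure Trim**

1. Delete the states with $L_1>T_1$, or with $L_i>(1+\varepsilon)T_i$ for some $2\le i\le k$.
2. Clip each coordinate of each guess to $[-1,1]$. Then replace each state by the at most $2^d$ states obtained by moving $g$ so that every coordinate of $u$ is rounded up or down to a multiple of $h$.
3. Give each state the key consisting of $u$, of $\lfloor\varphi/\eta\rfloor$, and of $\lfloor L_i/(\eta\min\{a,T_i\})\rfloor$ for $2\le i\le k$. For each key, keep one state with least $L_1$.

**List Algorithm**

**Step 1.** Start with $a=0$ and the empty assignment. Perform Steps 2 and 3 for $j=1,\ldots,n$.

**Step 2.** Raise the scale to $P_j$ in one of two ways.

- *Jump*, if $a\le\eta P_j$. Set $a=P_j$ and all guesses to zero. Apply part 3 of Trim with $u$ left out of the key. Then replace each state by one copy for every $g\in[-1,1]^F$ whose coordinates are multiples of $h$.
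- *Doubling*, otherwise. While $a<P_j$, put $r=\min\{2,P_j/a\}$, multiply $a$ by $r$, replace each state by the copies with guesses $rg+\sigma$ for $\sigma\in\Sigma^F$, and call Trim.

**Step 3.** Extend each state by placing job $j$ on each machine $i$ in turn. If $i\in F$, subtract $aw_j$ from $g_i$. If $i=m$, add $aw_j$ to every coordinate of $g$. Call Trim.

**Step 4.** Output the cheapest remaining assignment.

For the analysis, fix an optimal assignment. The *completion* of a state places the unassigned jobs as the optimum does. Let $H$ be the cost of the completion. Let $W_i$ be the weight of the unassigned jobs that the optimum puts on machine $i$, and set $y_i=a(W_i-W_m)$. Every unassigned job $l$ has $P_l\ge a$, so $|y_i|\le\sum_lw_lP_l\le1$.

The cost $H$ is $c+\sum_iL_iW_i$ plus a term common to all states, and the total load is also common to all states. Hence

$$H=c+\sum_{i<m}x_iy_i+\kappa, \tag{5}$$

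with $\kappa$ the same throughout the list. We follow the potential

$$E=H+\tfrac12\|g-y_F\|^2.$$

**Lemma 3** *For every state that passes part 1 of Trim, there is a state after Trim in which $L_1$ is no larger, each $L_i$ with $2\le i\le k$ is larger by at most $\eta T_i$, and $E$ is larger by at most $\gamma\eta$. At most $O(\eta^{-\gamma})$ states remain.*

**Proof.** Clipping does not increase $|g_i-y_i|$. If $y_i$ lies between the two values to which $g_i$ can be moved, then both are within $h$ of it. Otherwise one of them is at least as close to $y_i$ as $g_i$ is. So for one of the copies, $E$ grows by at most $d\eta/2$.

Expanding the square and using (5),

$$E=\varphi+(1+y_1)x_1+\sum_{i=2}^kx_iy_i+\langle u,y_F\rangle+\kappa+\tfrac12\|y_F\|^2.$$

Compare that copy with the state kept for its key. They have the same $u$. The term $(1+y_1)x_1$ does not grow, since $1+y_1\ge0$. Each of $\varphi,x_2,\ldots,x_k$ changes by at most $\eta$, and each $L_i$ with $2\le i\le k$ changes by at most $\eta T_i$. Thus $E$ grows by at most $k\eta$ more.

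For the count, note that $u\in[-2,3]^F$, $\varphi\in[-1,1+2d]$, and $L_i\le2\min\{a,T_i\}$ for $2\le i\le k$. So there are $O(h^{-d}\eta^{-k})=O(\eta^{-\gamma})$ keys. ■

**Lemma 4** *Let $\nu_j=(2q+1)j$. After job $j\ge1$, the list contains a state with $E\le OPT+m\nu_j\eta$ whose completion has load at most $T_1$ on machine 1 and at most $(1+\nu_j\eta)T_i$ on each machine $2\le i\le k$.*

**Proof.** We follow one state through the algorithm, beginning with the empty assignment, for which $H=OPT$. Each job causes at most $2q+1$ applications of part 3 of Trim. Each application leaves the completion's load on machine 1 no larger, and raises its load on machine $i$, for $2\le i\le k$, by at most $\eta T_i$. Since $\nu_n\eta\le\varepsilon$, the state we follow always passes part 1. It remains to bound $E$.

In a jump we have $\sum_ix_i\le\eta$ at the new scale, so $|\langle x_F,y_F\rangle|\le\eta$ for every state. The comparison in Lemma 3, applied to (5), shows that $H$ grows by at most $(k+2)\eta$. One of the new guesses is within $h$ of $y_F$ in every coordinate. For that guess, the new $E$ exceeds the old $H$, and hence the old $E$, by at most $(k+2+d/2)\eta\le2m\eta$. This case includes $j=1$.

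In a round of doubling, $H$ is unchanged and $y$ becomes $ry$. For $i\in F$, put $z=r(y_i-g_i)$ using the old values, so that $|z|\le6$. If $|z|<h$, take $\sigma_i=0$. Otherwise let $\sigma_i$ be the largest power of two not exceeding $|z|$, given the sign of $z$. Then $|z-\sigma_i|\le|z|/2\le|y_i-g_i|$. In both cases the new error in coordinate $i$ is at most the larger of $h$ and the old error. Including Trim, the round adds at most $(d/2+\gamma)\eta\le m\eta$ to $E$. There are at most $2q$ rounds, because initially $P_j/a<4^q$.

In Step 3, place job $j$ as the optimum does. The completion is unchanged, and $g$ and $y_F$ change by the same vector. Only Trim increases $E$, by at most $m\eta$. In all, job $j$ adds at most $(2q+1)m\eta$. ■

**Proof of Theorem 1(c).** By Lemma 4, the final list contains a state with

$$c=H\le E\le OPT+m\nu_n\eta\le OPT+\frac{\varepsilon}{2m}\le(1+\varepsilon)OPT.$$

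All final states passed part 1 of Trim, so the output is an $\varepsilon$-solution. The algorithm uses no information about future jobs beyond $n$ and $Z$, so it is a list scheme.

A jump leaves $O(\eta^{-k})$ states and gives each $O(h^{-d})$ guesses. Together with Lemma 3, this shows that there are never more than $O(q^d\eta^{-\gamma})$ states. There are $O(nq)$ rounds. Each takes nearly linear time in the number of states, if keys are sorted and assignments are stored by back pointers. ■

## 4 Exact Analysis of the Simple Greedy Method

In BMAX-CUT, a graph has nonnegative edge weights and positive node weights $n_i$. One seeks a node set $S$ of weight $n(S)\le T$ that maximizes the weight $cut(S)$ of the edges leaving it. Let $w^*$ be the optimum, and let $w(S)$ be the weight of the edges with an end in $S$. Stronger methods for cuts and other symmetric submodular functions have appeared since [17] (see, e.g., [8]). Here we consider only the greedy method of [17, Section 3].

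That method starts with $S=\emptyset$ and ignores nodes heavier than $T$. It repeatedly selects a node of greatest *density*, which is the weight of its edges not yet covered by $S$, divided by its node weight. The node is added if it fits. The first selected node $v$ that does not fit ends the loop. Then $S$ is split into $S^1$ and $S^2$ so that at least half of the edge weight inside $S$ runs between them. The output is the best of $S^1$, $S^2$ and, if $v$ exists, $\{v\}$.

Let $\xi=0.5942\ldots$ be the root of $e^\xi=3-2\xi$, and put

$$r^*=\tfrac12(1-e^{-\xi})=(1-\xi)e^{-\xi}=0.22399\ldots.$$

**Theorem 2** *The worst-case ratio of the greedy method is exactly $r^*$, for every tie-breaking rule and every admissible choice of the split.*

The guarantee follows Wolsey's argument for monotone submodular functions [16]. The example uses geometrically decreasing gains, as do the tight coverage instances in [3].

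**Proof.** Scale so that $T=w^*=1$. The condition on the split gives $cut(S^1)+cut(S^2)\ge w(S)$, as in [17, Lemma 1]. So we may assume that $w(S)<2r^*=1-e^{-\xi}$, and in particular that $v$ exists.

An optimal set has node weight at most 1 and covers edge weight at least 1. Hence a node selected when the current set is $S'$ has density at least $1-w(S')$. It follows that $1-w(S)\le e^{-n(S)}$, so $n(S)<\xi$. Therefore

$$cut(\{v\})\ge n_v(1-w(S))>(1-\xi)e^{-\xi}=r^*.$$

For the example, let $T=1$, let $N$ be large, and put $\beta=1-1/N$, $\ell=\lceil\xi N\rceil$ and $\alpha_i=\beta^{i-1}/N$. The nodes are:

- $o_1,\ldots,o_N$, each of weight $1/N$;
- $s_1,\ldots,s_\ell$, each of weight $\beta/N$;
- $v$, of weight $1-\ell\beta/N+1/N$;
- $z$, of weight 2, so that $T$ is at most half the total node weight, as [17] requires.

Join each $o_j$ to each $s_i$ with weight $\alpha_i/N$, and to $z$ with weight $\beta^\ell/N$. Join $v$ to $z$ with weight $n_v\beta^{\ell-1}$. Finally, join each pair $s_i,s_{i'}$ with weight $\delta\alpha_i\alpha_{i'}$, for a small $0<\delta\le1/N$. The set of all $o_j$ is feasible and has cut $\sum_i\alpha_i+\beta^\ell=1$.

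Once $s_1,\ldots,s_{i-1}$ have been chosen, each $o_j$ has density $\beta^{i-1}$, and $v$ has density $\beta^{\ell-1}$. A remaining $s_{i'}$ has density $\beta^{i'-2}+O(\delta)$. For small $\delta$, the method therefore selects $s_1,\ldots,s_\ell$ and then $v$, without ties, and $v$ does not fit.

Let $A_1$ and $A_2$ be the sums of the $\alpha_i$ over $S^1$ and $S^2$. The condition on the split reads $4A_1A_2\ge(A_1+A_2)^2-\sum_i\alpha_i^2$. Hence $(A_1-A_2)^2\le\sum_i\alpha_i^2\le1/N$, and

$$\max\{cut(S^1),cut(S^2)\}\le\tfrac12(1-\beta^\ell)+\frac1{2\sqrt N}+\delta.$$

As $N\to\infty$, both this bound and $cut(\{v\})=n_v\beta^{\ell-1}$ tend to $r^*$. ■

Since $r^*<0.225$, the example contradicts Theorem 3 of [17]. In the notation of that proof, the step leading to its inequality (3) uses $1-y\le\frac{1-2\alpha}{1-\alpha}x$, where $\alpha=0.288\ldots$. This does not follow from $x+y>1$ and $y\ge\frac{\alpha}{1-\alpha}x$, as $x=0.6$, $y=0.41$ shows. The guarantees $3/8$ and $13/8$ of [17] are not affected.

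## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path," *ACM Transactions on Algorithms*, 18 (1), 2022.

[2] M. Alekhnovich, A. Borodin, J. Buresh-Oppenheim, R. Impagliazzo, A. Magen, and T. Pitassi, "Toward a Model for Backtracking and Dynamic Programming," *Computational Complexity*, 20, 679-740, 2011.

[3] K. Baliga, A. Xie, and A. Byju, "Greedy+Singleton for Knapsack-Constrained Monotone Submodular Maximization Has Approximation Ratio Exactly $\beta^\star\approx0.42944$," arXiv:2611.13575, 2026.

[4] K. Bringmann, A. Dürr, and K. Węgrzycki, "Tight (S)ETH-based Lower Bounds for Pseudopolynomial Algorithms for Bin Packing and Multi-Machine Scheduling," arXiv:2603.12999, 2026.

[5] E. M. Bronshtein and L. D. Ivanov, "The Approximation of Convex Sets by Polyhedra," *Siberian Mathematical Journal*, 16, 852-853, 1975.

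[6] R. M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory*, 10, 227-236, 1974.

[7] W. L. Eastman, S. Even, and I. M. Isaacs, "Bounds for the Optimal Scheduling of $n$ Jobs on $m$ Processors," *Management Science*, 11, 268-279, 1964.

[8] M. Feldman, "Maximizing Symmetric Submodular Functions," arXiv:1409.5900, 2014.

[9] O. H. Ibarra and C. E. Kim, "Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems," *Journal of the ACM*, 22, 463-468, 1975.

[10] K. Jansen, "Precedence Constraint Scheduling on a Fixed Number of Machines," arXiv:2611.09392, 2026.

[11] I. Kacem, Y. Lanuel, and M. Sahnoune, "Strongly Fully Polynomial Time Approximation Scheme for the Two-Parallel Capacitated Machines Scheduling Problem," *International Journal of Planning and Scheduling*, 1, 32-41, 2011.

[12] I. Kacem, M. Sahnoune, and G. Schmidt, "Strongly Fully Polynomial Time Approximation Scheme for the Weighted Completion Time Minimization Problem on Two-Parallel Capacitated Machines," *RAIRO Operations Research*, 51, 1177-1188, 2017.

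[13] H. Kellerer and V. Strusevich, "Fast Approximation Schemes for Boolean Programming and Scheduling Problems Related to Positive Convex Half-Product," *European Journal of Operational Research*, 228 (1), 2013.

[14] C.-Y. Lee and S. D. Liman, "Capacitated Two-Parallel Machines Scheduling to Minimize Sum of Job Completion Times," *Discrete Applied Mathematics*, 41, 211-222, 1993.

[15] S. Sahni, "Algorithms for Scheduling Independent Tasks," *Journal of the ACM*, 23, 116-127, 1976.

[16] L. A. Wolsey, "Maximising Real-Valued Submodular Functions: Primal and Dual Heuristics for Location Problems," *Mathematics of Operations Research*, 7, 410-425, 1982.

[17] J. Zhang and Y. Ye, "On the Budgeted MAX-CUT Problem and its Application to the Capacitated Two-Parallel Machine Scheduling," Manuscript, The University of Iowa, 2001.

[18] C. Zhao, M. Ji, and H. Tang, "Parallel-Machine Scheduling with an Availability Constraint," *Computers & Industrial Engineering*, 61, 778-781, 2011.
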